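# Disjoint Route Inequalities for Inventory Routing: Worst-Case Strength and Polynomially Separable Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for the Inventory Routing Problem (IRP) come from arc formulations with cutting planes or from column generation. We determine how far apart the two single-period relaxations can be when columns may revisit clients or the network is acyclic. On any directed network, a fractional solution of the capacitated subtour constraints yields columns that use no extra travel and deliver a fraction $\rho$ of every client's quantity, provided that the vehicle capacity is multiplied by $2\ln\frac1{1-\rho}-\rho$. This factor is best possible for every $\rho\in(0,1)$, even after adding the Simple Disjoint Route (DR) Inequalities and, for fixed $h$, the $h$-DR Inequalities. If a column may serve a client only once, and the solution is realizable by uncapacitated columns, the best factor is instead $(1+o(1))/(1-\rho)$ as $\rho\to1$. We also show that one minimum cut separates the Simple DR Inequalities. Finally, we give a new family, separable in strongly polynomial time, that guarantees full delivery by columns with revisits and at most six times the capacity.

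**Keywords:** inventory routing • valid inequalities • column generation • worst-case analysis

## 1. Introduction

In the Inventory Routing Problem (IRP), a supplier decides in each period which clients to visit, how much to leave with them, and how to route its vehicles. Branch-and-Cut algorithms express the vehicle capacity through capacitated subtour constraints. In a fractional solution, these constraints allow vehicles that meet at a client to pool their loads. Branch-and-Price algorithms impose the capacity on each column separately.

Avella, Boccia, and Wolsey (2018), hereafter ABW, introduced the Disjoint Route (DR) Inequalities to bring route information into the arc space. They used two subfamilies, the Simple DR and $h$-DR Inequalities, and relied on mixed integer programs to separate them. They closed by asking how these cuts relate to Branch-and-Price and whether they help in other routing problems.

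This raises three questions. How much do the capacitated subtour constraints miss? How much of it do the two subfamilies recover? Can efficiently separable DR Inequalities do better? We answer them in the worst case when columns may revisit clients or the network is acyclic. We also show that the first answer changes when a column may serve a client only once.

### 1.1. Literature Review

Desaulniers, Rakke, and Coelho (2016) developed Branch-and-Price for IRP, and Archetti and Ljubić (2022) compared its arc formulations. Columns that revisit clients go back to the $q$-routes of Christofides, Mingozzi, and Toth (1981). For the capacitated vehicle routing problem (CVRP), Gouveia (1995) and Letchford and Salazar-González (2006, 2019) established projection and dominance results for flow and column formulations. Yarkony et al. (2026) recover arc-flow bounds by iteratively refining an aggregated network.

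The closest worst-case result that we know is the tour partitioning argument of Haimovich and Rinnooy Kan (1985). Blauth, Traub, and Vygen (2023) discuss its use against the arc formulation. In our setting it delivers a fraction $\rho$ with capacity factor $\rho/(1-\rho)$, as recalled in Section 5. At the original capacity our improvement is modest, from $1/2$ to the exact value $0.536\ldots$. As $\rho\to1$ it is exponential. For $\rho=0.99$, the factor falls from $99$ to about $8.2$.

We use several known ideas. Reading a stationary Markov chain in both directions to obtain two martingales follows Lyons and Zheng (1988). Splicing short paths into a circulation resembles a construction of Chen, Lovász, and Pak (1999). The encoding of ordered labels by cuts is due to Ishikawa (2003) and Schlesinger and Flach (2006), after Picard and Ratliff (1975). Our new inequalities rest on flows over time (Ford and Fulkerson 1958) and on Klinz's feasibility criterion for them (see Hoppe and Tardos 2000).

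### 1.2. Outline of the Paper

Section 2 defines the relaxations. Section 3 converts an arc solution into columns that may revisit clients. Section 4 proves that the conversion is optimal. It also gives IRP instances on which one DR Inequality per period raises the bound from all the cuts used by ABW by a factor approaching $1.865\ldots$. Section 5 treats columns that serve each client once. Section 6 presents the separation algorithms and the new family.

## 2. Problem Definition and Formulation

Let $I=\{1,\dots,n\}$ be the clients, $0$ the depot, and $(I_0,A)$ a directed graph on $I_0=I\cup\{0\}$. There are $K$ vehicles of capacity $C$. Client $i$ has demand $D^i_t$ in period $t$ and storage bound $W^i\le C$. All data are rational.

The variables are the deliveries $x^i_t$, stocks $s^i_t$, visits $z^i_t$, number of vehicles $z^0_t$, and arc variables $y^{ij}_t$. Given the initial stock, the *single-item set* of client $i$ is
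$$s^i_t=s^i_{t-1}+x^i_t-D^i_t,\qquad 0\le s^i_t\le W^i-D^i_t,\qquad 0\le x^i_t\le W^iz^i_t,\qquad z^i_t\in\{0,1\}.$$
The supplier's stock must remain nonnegative. The objective is the sum of the holding and travel costs.

Write $\delta^-(S)$ and $\delta^+(S)$ for the arcs entering and leaving $S$, and $x(S)=\sum_{i\in S}x^i$. Omitting $t$, the single-period relaxation is
$$y(\delta^-(i))=y(\delta^+(i))=z^i\quad(i\in I_0),\qquad y\ge0,\tag{1}$$
$$0\le x^i\le W^iz^i\quad(i\in I),\tag{2}$$
$$C\,y(\delta^-(S))\ge x(S)\quad(S\subseteq I),\tag{3}$$
$$y(\delta^-(S))\ge z^i\quad(i\in S\subseteq I),\qquad z^i\le1\quad(i\in I),\qquad z^0\le K.\tag{4}$$
Constraints (3) are the capacitated subtour constraints.

**Columns.** A *walk* starts and ends at the depot, avoids it in between, and may repeat clients. A *route* is a walk that repeats no client. The network is *acyclic* if every directed cycle contains the depot. In that case all walks are routes.

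A *loaded walk* delivers between $0$ and $W^i$ at each visit to client $i$. Let $Q(B)$ be the set of pairs $(x,y)$ for which some finite nonnegative combination of loaded walks, each with total load at most $B$, delivers exactly $x$ and uses each arc $ij$ at most $y^{ij}$ times. Thus $Q(C)$ is the column generation cone with revisits.

Define $E(B)\subseteq Q(B)$ by also requiring each walk to deliver at most $W^i$ to client $i$ in total. On a complete network with the triangle inequality, such walks can be shortcut to routes at no extra cost. On an acyclic network, $E(B)=Q(B)$.

We often construct random loaded walks. This is enough, because the mean of an integrable random vector lies in the convex hull of its values.

**DR Inequalities.** Give each client a *pair* $(v^i,b^i)$. Here $v^i\in[0,C]$ is a rational constant and $b^i$ is an affine function of the client's variables such that
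$$b^i\le x^i,\qquad b^i\le v^iz^i\tag{5}$$
on the single-item set. Put $v^0=0$. For $\mu\ge0$,
$$\sum_{ij\in A}\mu^{ij}y^{ij}\ge\sum_{i\in I}b^i\tag{6}$$
is a *DR Inequality* if $\mu(R)\ge\min(C,v(R))$ for every route $R$. It is valid because, by (5), the clients of $R$ contribute at most $\min(C,v(R))$ to its right-hand side and unvisited clients contribute at most zero. We call it *walk-valid* if the condition holds for every walk, counting arcs and clients with multiplicity.

ABW use the pairs $(0,0)$, $(W^i,x^i_t)$, and $(C,x^i_t)$, and three *stock pairs*:
$$(D^i_t,\ x^i_t-s^i_t),\qquad(D^i_t+D^i_{t+1},\ x^i_t-s^i_{t+1}),\qquad(D^i_{t-1},\ s^i_t-W^i+D^i_{t-1}+D^i_t).$$
The *Simple DR Inequalities* have $\mu^{ij}=\min(C-v^i,v^j)$.

In an *$h$-DR Inequality*, the clients of a set $S_1$ have the pair $(W^i,x^i)$, and the others have $(0,0)$ or a stock pair. We need only two consequences of the definition (ABW, Proposition 3).

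- **(H1)** Every arc entering a client $j$ with a stock pair has coefficient at least $v^j$.
- **(H2)** Take a maximal run of consecutive clients of $S_1$ on a route. The coefficients of its entering and internal arcs sum to at least the bound $W^i$ of its first client. They sum to at least $C$ if the run has $h$ or more clients.

These properties also hold for all $h'$-DR Inequalities with $h'\le h$.

## 3. The Single-Period Subproblem: From Flows to Walks

For an integer $k\ge2$ and $\rho\in(0,1)$, let $q=1-1/k$ and
$$\alpha_a=\bigl(1-(1-\rho)q^{-a}\bigr)^+\quad(a\ge0),\qquad\kappa_k(\rho)=\rho+\frac2k\sum_{a\ge1}\alpha_a.$$
Summing the geometric series gives
$$\kappa_k(\rho)=\max_{L\in\mathbb Z_+}\Bigl\{1+\frac{2L}k-(1-\rho)(2q^{-L}-1)\Bigr\}.\tag{7}$$
Since $q^{-1}\ge e^{1/k}$, comparison with an integral gives
$$\kappa_k(\rho)\le\kappa(\rho):=2\ln\frac1{1-\rho}-\rho,\qquad\lim_{k\to\infty}\kappa_k(\rho)=\kappa(\rho).$$

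**Theorem 1.** *Suppose that every $W^i$ is an integer multiple of $C/k$. If $(x,y,z)$ satisfies (1)–(3), then $(\rho x,y)\in Q(\kappa_k(\rho)C)$. In particular, $(\rho x,y)\in Q(\kappa(\rho)C)$ for all rational data.*

**Proof.** Choose units so that $C=k$ and the $W^i$ are integers. We may assume $z^0>0$, as otherwise $x=0$.

*Step 1: A two-layer circulation.* By (3) and the max-flow min-cut theorem, there is a flow $0\le f\le y$ with net inflow $x^i/k$ at each client. Call $f$ the *full* flow and $y-f$ the *empty* flow.

Replace each client $i$ with $W^i>0$ by $W^i$ stages in series. Each stage has two parallel arcs: a *drop arc* with flow $d=x^i/W^i$ and a bypass with flow $z^i-d\ge0$.

The full flow will fall by $d/k$ in each stage. The full flow $\varphi$ entering a stage therefore lies in $[d/k,z^i]$. Send $\min(\varphi,d)$ of it into the drop arc and the rest into the bypass. Because $\min(\varphi,d)\in[d/k,d]$, there are $d^+,d^-\ge0$ with
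$$d^++d^-=d,\qquad d^++d^-/k=\min(\varphi,d).$$

Make a full and an empty copy of every node except the depot. Each arc other than a drop arc becomes two arcs, carrying its full and empty flows in the respective layers. Each drop arc becomes four arcs:

| Arc | Tail layer | Head layer | Flow |
|---|---|---|---|
| positive stay | full | full | $qd^+$ |
| positive switch | full | empty | $d^+/k$ |
| negative switch | full | empty | $d^-/k$ |
| negative stay | empty | empty | $qd^-$ |

The result is a circulation. The only way from the empty layer to the full layer is through the depot. Hence a walk contains at most one switch, and every switch with nonzero flow lies on a cycle through the depot. A stay with nonzero flow shares an endpoint with such a switch. All copies of drop arcs with nonzero flow therefore lie in the depot's component of the circulation.

*Step 2: A random walk.* Start at the depot, choose each outgoing arc with probability proportional to its flow, and stop on returning. The node throughputs form a stationary measure of this chain. So the expected number of traversals of an arc in the depot's component is its flow divided by $z^0$. Giving the random walk weight $z^0$, we use at most $y$.

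The probability of a walk is the product of its arc flows divided by the product of its node throughputs. The reversed walk consequently has the law of the same process run in the reversed circulation.

*Step 3: Deliveries.* We have $\alpha_0=\rho$ and $q\alpha_a=(\alpha_{a-1}-1/k)^+$. Setting $\sigma_a=\min(1,k\alpha_{a-1})$, we obtain
$$\alpha_{a-1}=\frac1k\sigma_a+q\alpha_a\qquad(a\ge1).\tag{8}$$

Number the walk's traversals of positive arcs from last to first. At number $a$, deliver $\sigma_a$ if the walk contains a positive switch, and $\alpha_a$ otherwise. Number the traversals of negative arcs from first to last. At number $a$, deliver $\sigma_a$ if the walk contains a negative switch, and $\alpha_a$ otherwise.

Each stage receives at most one unit, so each visit to client $i$ delivers at most $W^i$. Let $M=\sum_{a\ge1}\alpha_a$. Summing (8) gives $\sum_{a\ge1}\sigma_a=k\rho+M$. As there is at most one switch, the total load is at most $k\rho+2M=\kappa_k(\rho)C$.

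*Step 4: Expected deliveries.* Fix a step of the walk. Condition on the earlier steps and on this step using a positive copy of a given drop arc, without revealing which copy. Count the positive traversals forward, with this one as the first.

Put $X_0=\rho$. For $a\ge1$, put $X_a=\sigma_a$ if the $a$th positive traversal is a switch, $X_a=\alpha_a$ if it is a stay, and $X_a=X_{a-1}$ if it does not exist.

If the $a$th traversal exists, all earlier ones were stays, so $X_{a-1}=\alpha_{a-1}$. The two positive copies of a drop arc have a common tail, and their flows are in the ratio $q:1/k$. Conditional on its existence, the $a$th traversal is thus a switch with probability $1/k$. By (8), $\mathbb E X_a=\mathbb E X_{a-1}$.

The sequence $X_a$ is bounded, and its eventual value is the delivery at the fixed step. That delivery therefore has mean $\rho$. The two negative copies of a drop arc have a common head, so the same argument applies to them in the reversed walk.

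Each drop arc thus receives a weighted mean delivery of $\rho d$, and client $i$ receives $\rho x^i$. □

By (7), the solution of $\kappa_k(\rho)=1$ is
$$\rho_k=1-\max_{L\in\mathbb Z_+}\frac{2L}{k(2q^{-L}-1)}.\tag{9}$$
For example, $\rho_2=2/3$ and $\rho_3=13/21$. As $k\to\infty$, $\rho_k$ tends to the solution $\rho_*=0.536\ldots$ of $\kappa(\rho)=1$.

**Corollary 1.** *A point satisfying (1)–(3) and (5) satisfies every walk-valid DR Inequality with its right-hand side multiplied by $\rho_*$. On an acyclic network this applies to all DR Inequalities.*

**Proof.** Apply Theorem 1 with deliveries $(b^i)^+$ and bounds $v^i$. Each resulting walk $R$ delivers at most $\min(C,v(R))\le\mu(R)$. Summing over the walks gives $\sum\mu^{ij}y^{ij}\ge\rho_*\sum(b^i)^+$. □

## 4. Worst-Case Instances

### 4.1. A Single Period

**Theorem 2.** *For all integers $k,h\ge2$ and every $\rho\in(0,1)$, there is an acyclic network with $W^i=C/k$ and a point satisfying (1)–(4) such that $(\rho x,y)\notin Q(B)$ whenever $B<\kappa_k(\rho)C$. The point satisfies all Simple DR and $h$-DR Inequalities, for any stock values satisfying (5).*

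**Proof.** Take $C=k$ and $W^i=1$. A *block* is a path consisting of $h$ *idle* clients, one *active* client, and $h$ further idle clients. For an integer $L\ge0$, join $2L+k$ blocks into a directed chain. For a small $\varepsilon>0$, let $y$ be the sum of the following routes:

- for $a=1,\dots,L$, the route through the first $a$ blocks and the route through the last $a$ blocks, each with weight $\varepsilon q^{a-1}/k$;
- the route through the whole chain, with weight $\varepsilon q^L$.

The network is the support of $y$. For $a\le L$, the $a$th block from either end has $z^i=\varepsilon q^{a-1}$. The $k$ middle blocks have $z^i=\varepsilon q^L$. Set $x^i=z^i$ for active clients and $x^i=0$ for idle clients. Then
$$x(I)=\varepsilon k(2-q^L).$$

*Constraints (1)–(4).* Since $y$ is a combination of routes, only (3) needs checking. Send $ky^{ij}$ units of product along each arc leaving the depot and along the chain arcs entering blocks $2,\dots,L+1$. Let this flow fall by $\varepsilon q^L$ in each middle block, reaching zero after the last one. Send nothing along the remaining arcs outside the blocks. Each block retains exactly the quantity $x^i$ of its active client. Extended through the blocks, the flow is at most $ky$, which proves (3).

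*The capacity bound.* The listed routes are the only walks in the network, and each has an arc used by no other. No route can therefore receive more than its listed weight. With capacity $B$, the total delivery to active clients is at most
$$x(I)-\varepsilon q^L(2L+k-B).$$
For this to be at least $\rho x(I)$, we need
$$B/k\ge1+2L/k-(1-\rho)(2q^{-L}-1).$$
Choosing $L$ to attain (7) gives the claimed bound. The rest of the proof holds for every $L$.

*Simple DR Inequalities.* We transform a given inequality into (3) without increasing its slack. For idle clients, $b^i\le0$, so replace $b^i$ by zero. The left-hand side is concave in each $v^i$, so move the values of the idle clients to $0$ or $C$, one at a time.

An active client $i$ has one entering and one leaving arc. Both have flow $z^i$ and join $i$ to idle clients. If both neighbors have value $0$, these arcs and $b^i$ contribute $v^iz^i-b^i\ge0$ to the slack, and we give $i$ the pair $(0,0)$.

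Otherwise we give $i$ the pair $(C,x^i)$. If its predecessor has value $C$, the new contribution is $-x^i\le-b^i$. If its predecessor has value $0$ and its successor has value $C$, the contribution changes from $Cz^i-b^i$ to $Cz^i-x^i$. All values are now $0$ or $C$, and the inequality is (3).

*$h$-DR Inequalities.* By (H1) and (5), the arcs entering a client with a stock pair cover its term $b^i$. Let $J$ be a maximal interval of the chain contained in $S_1$. It suffices to show that the runs within $J$ contribute at least $x(J)$. We may assume that $J$ contains an active client.

If $|J|<h$, it contains exactly one active client $i$, and (H2) gives a contribution of at least $z^i=x(J)$.

If $|J|\ge h$, let $J'$ be the smallest interval containing its active clients. Each route is an initial or final segment of the chain. A route meeting $J'$ therefore contains an end of $J'$, which is active, together with that client's whole block. So it contains at least $h$ consecutive clients of $J$. By (H2) and (3), these routes contribute at least $Cy(\delta^-(J'))\ge x(J')=x(J)$. □

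### 4.2. Several Periods

ABW also use single-item reformulations (Avella, Boccia, and Wolsey 2015) and the Multiperiod Capacitated Subtour Inequalities
$$\sum_{t\in H}y_t(\delta^-(S))\ge\Bigl\lceil\sum_{i\in S}ND^i_H/C\Bigr\rceil.\tag{10}$$
Here $H=[t_1,t_2]$, and $ND^i_H$ is the demand during $H$ minus the largest possible opening stock. That stock is $W^i-D^i_{t_1-1}$, or the initial stock if $t_1=1$.

Let $LP_h$ be the IRP bound given by the convex hulls of all single-item sets, the supplier constraints, (1)–(4), (10), and all Simple DR and $h'$-DR Inequalities with $h'\le h$.

**Theorem 3.** *For all integers $k,h\ge2$ and every $\eta>0$, there is an IRP instance on which adding one DR Inequality per period multiplies $LP_h$ by at least $1/\rho_k-\eta$. The instance has a complete network, symmetric costs satisfying the triangle inequality, $W^i=C/k$, and time-invariant demands, some of them zero.*

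The factor $1/\rho_k$ tends to $1.865\ldots$.

**Proof.** Use the point $(x,y,z)$ of Theorem 2, with $L$ attaining (9). For $L\ge1$, the ratio of terms $L+1$ and $L$ in (9) is less than $(1+1/L)q$, so the maximizer satisfies $L<k$. Choose $\varepsilon$ so that $x(I)\le1$ and $1/x^i$ is an integer for every active client.

Set $D^i_t=x^i$ in each of $T$ periods. Initial client stocks and all holding costs are zero. The supplier has ample stock, and $K=n$.

*Costs.* Use distances along a circle of circumference $k$, with the depot at $0$. For $a\le L$, put the $a$th block from the start at $a/2$ and the $a$th block from the end at $-a/2$. Put the middle blocks at $k/2$.

A route of length less than $k$ cannot reach $k/2$. It covers an interval $[-r'/2,r/2]$, has length at least $r+r'$, and visits at most $r+r'$ active clients. Thus the costs $c$ define a DR Inequality
$$\sum_{ij}c^{ij}y^{ij}_t\ge\sum_{i\text{ active}}x^i_t.$$
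With these inequalities, the bound is at least $Tx(I)$.

*A solution of $LP_h$.* In period 1, make a direct trip to each active client. In each later period, use $(x,y,z)$.

For an active client, let $N=1/x^i$. For $r=1,\dots,N$, consider the plan that delivers $r/N$ in period 1 and one unit in periods $r+1,r+1+N,\dots$. These plans belong to the single-item set. Their average has $x^i_t=z^i_t=1/N$ for $t\ge2$. Use this average to define the stocks and the first delivery. Idle clients have zero deliveries and stocks.

The solution lies in every single-item convex hull. Period 1 is an average of integer single-period solutions, so it satisfies all DR Inequalities. The later periods are covered by the proof of Theorem 2.

It remains to check (10). Let $u$ be its left-hand side. We need $\sum_{i\in S}ND^i_H\le k\lfloor u\rfloor$.

Suppose that $t_1\ge2$. Each $x^i$ is zero or the reciprocal of an integer, so by (4),
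$$ND^i_H=(|H|+1)x^i-1\le\lfloor|H|x^i\rfloor\le\lfloor u\rfloor\qquad(i\in S).$$
This suffices if $|S|\le k$. If $|S|\ge k+1$, then (3) and $x(I)\le1$ give
$$\sum_{i\in S}ND^i_H\le|H|x(S)+1-(k+1)\le k(u-1).$$

Suppose that $t_1=1$, and let $S$ contain $m$ active clients. The requirement is $t_2x(S)$, and $u=m+(t_2-1)y(\delta^-(S))$. The case $m=0$ is trivial. If $m=1$, then $t_2x(S)\le1+\lfloor(t_2-1)x(S)\rfloor\le\lfloor u\rfloor$. If $m\ge2$, then $t_2x(S)\le1+k(u-m)\le k(u-1)$.

*Its cost.* A short route through $a$ blocks costs $a$, and the long route costs $k$. Each period after the first therefore costs $x(I)-2L\varepsilon q^L=\rho_kx(I)$. The cost of period 1 does not depend on $T$. Letting $T$ grow proves the claim. □

## 5. Columns That Serve Each Client Once

For $E(B)$ there is already a gap at $B=\infty$, because subtour constraints do not describe the traveling salesman polytope. To isolate the effect of capacity, we assume $(x,y)\in E(\infty)$. Even then, the logarithmic law fails.

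**Theorem 4.** *Let $\lambda(\rho)$ be the infimum of the factors $\lambda$ such that, on every directed network, (1)–(3) and $(x,y)\in E(\infty)$ imply $(\rho x,y)\in E(\lambda C)$. Then $\lambda(\rho)=(1+o(1))/(1-\rho)$ as $\rho\to1$. The lower bound holds even for points that satisfy (4) and belong to $Q(C)$.*

**Proof.** The upper bound is tour partitioning. Put $B=\rho C/(1-\rho)$ and multiply the weights of the uncapacitated walks by $\rho$. Cut each walk whenever its cumulative delivery reaches $\theta+B\mathbb Z$, where $\theta$ is uniform in $[0,B)$. The cuts at client $i$ have expected weight $\rho x^i/B=(1-\rho)x^i/C$.

Let $f\le y$ be a flow with net inflow $x^i/C$ at each client, as in Theorem 1. Then $(1-\rho)f$ and $(1-\rho)(y-f)$ supply paths of the required weight from and to the depot. These complete the pieces to walks, with total arc use at most $y$. Hence $\lambda(\rho)\le\rho/(1-\rho)$.

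For the lower bound, fix $\lambda\ge1$ and an integer $V>\lambda$. Take $W^i=1$ and a large integer $C=k$. Form a chain of $V$ segments containing $k,k-1,\dots,k-1,k-2$ active clients, for a total of $N=V(k-1)$. Put an idle client $p_r$ between segments $r$ and $r+1$. Add a further client $w$.

Let $y$ be the sum, with equal small weights $\varepsilon$, of the routes
$$(0,\text{whole chain},w,0)\quad\text{and}\quad(0,w,p_r,0)\quad(1\le r<V).$$
The network is the support of $y$. Set $x^i=0$ at idle clients and $x^i=z^i$ elsewhere. This point satisfies (1), (2), and (4), and belongs to $E(\infty)$.

The same arcs form the walks
$$(0,\text{segment }1,p_1,0),$$
$$(0,w,p_{r-1},\text{segment }r,p_r,0)\quad(1<r<V),$$
$$(0,w,p_{V-1},\text{segment }V,w,0).$$
Each has load $k$. So the point belongs to $Q(C)$ and satisfies (3).

Let $\Pi=N-\lambda k+1$, which is at least $1$ for large $k$. Give length $\Pi$ to the arc $(0,w)$, length $1$ to each arc entering an active chain client, and length $0$ to the others. Value a unit delivered to $w$ at $\Pi$, a unit delivered to an active chain client at $1$, and other units at $0$.

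For every loaded walk allowed in $E(\lambda C)$, value is at most length. This is clear if the walk avoids $w$ or uses $(0,w)$. Otherwise it traverses the whole chain before first reaching $w$. Its length is then at least $N=\lambda k+\Pi-1$, which bounds its value.

Consequently, $(\rho x,y)\in E(\lambda C)$ implies $\rho(N+\Pi V)\le N+\Pi(V-1)$. Letting $k\to\infty$ gives
$$1-\rho\ge\frac{V-\lambda}{V(1+V-\lambda)}.$$
For $V=\lceil\lambda+\sqrt\lambda\rceil$, the right-hand side is $(1-o(1))/\lambda$ as $\lambda\to\infty$, and it is bounded away from zero for bounded $\lambda$. □

## 6. Two Polynomially Separable Families

### 6.1. Separation of Simple DR Inequalities

ABW model this separation problem as a 0-1 quadratic program. Ordering the pairs by $v^i$ turns it into a cut problem. We allow any list of $m+1$ pairs per client that includes $(0,0)$ and $(C,x^i)$. For the pairs of ABW, $m=5$.

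**Theorem 5.** *Given a point with $y\ge0$, a most violated Simple DR Inequality can be found by one minimum cut computation in a graph with $mn+2$ nodes and $O(m(n+|A|))$ arcs. The whole family has an extended formulation with $O(m(n+|A|))$ variables and constraints.*

**Proof.** Order the pairs of client $i$ as $(v^i_0,b^i_0)=(0,0),\dots,(v^i_m,b^i_m)=(C,x^i)$, with $v^i_r$ nondecreasing. For $r=1,\dots,m$, create a node $(i,r)$ with interval and weight
$$J^i_r=(v^i_{r-1},v^i_r],\qquad\gamma^i_r=b^i_r-b^i_{r-1}.$$
The depot has a single node, with interval $(0,C]$.

For $ij\in A$ with $j\in I$, give the arc from $(i,r)$ to $(j,s)$ the capacity
$$y^{ij}\,\bigl|(C-J^i_r)\cap J^j_s\bigr|,$$
where $|\cdot|$ denotes length. For each $ij$, at most $2m-1$ of these lengths are nonzero. Add an arc of infinite capacity from $(i,r)$ to $(i,r+1)$ for $r<m$.

A set $U$ of client nodes has finite entering capacity exactly when $U=\{(i,r):r\le r(i)\}$ for some indices $r(i)\in\{0,\dots,m\}$. These indices select the pairs, and $\gamma(U)=\sum_ib^i_{r(i)}$.

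The intervals of the nodes of $j$ inside $U$ cover $(0,v^j]$. The reflected intervals of the nodes of $i$ outside $U$ cover $[0,C-v^i)$. Hence the entering capacity of $U$ is
$$\sum_{ij\in A}y^{ij}\min(C-v^i,v^j).$$
The slack of the inequality is this capacity minus $\gamma(U)$.

Take the depot as source and add a sink. Join each node of positive weight to the sink with capacity $\gamma^i_r$. Join the source to each node of negative weight with capacity $-\gamma^i_r$. The cut with $U$ on the sink side now has capacity equal to the slack plus a constant.

By the max-flow min-cut theorem, all the inequalities hold exactly when the graph without these added arcs has a flow with net inflow at least $\gamma^i_r$ at every client node. Capacities and weights are affine in the original variables, so this is the extended formulation. □

The situation is simpler for CVRP and routing with profits. There $W^i=D^i$ and $x^i=D^iz^i$, there are no stock pairs, and arcs with $D^i+D^j>C$ may be deleted. Replacing a pair $(0,0)$ by $(D^i,x^i)$ never increases the slack. The family therefore reduces to
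$$Cy(\delta^-(S))\ge x(S)+\sum_{i\in I\setminus S}D^i\sum_{j\in S}(y^{ij}+y^{ji})\qquad(S\subseteq I).$$
These are the generalized large multistar inequalities, whose separation for CVRP is known to be polynomial (Letchford, Eglese, and Lysgaard 2002). For these problems, the Simple DR Inequalities add nothing to them.

### 6.2. Transit DR Inequalities

Theorem 2 shows that, for fixed $h$, no constant multiple of the capacity suffices to realize every point satisfying the Simple DR and $h$-DR Inequalities. We now give a family for which a constant does suffice. The idea is to treat the quantity delivered so far as elapsed time. Assume $W^j>0$ for all clients.

Given a point satisfying (1)–(2), split each client $j$ into an entry node $j'$ and an exit node $j''$, with $0'=0''=0$. Define a network $\mathcal N$ with the following capacities $u_e$ and transit times $\tau_e$.

| Arc $e$ | $u_e$ | $\tau_e$ |
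|---|---|---|
| $(i'',j')$ for $ij\in A$ | $y^{ij}$ | $0$ |
| slow arc $(j',j'')$ | $x^j/W^j$ | $W^j$ |
| fast arc $(j',j'')$ | $z^j-x^j/W^j$ | $0$ |

Note that $u$ is a circulation.

Let $S\subseteq I$. An *$S$-potential* assigns a number $p\in[0,C]$ to each node, with $p_0=0$ and $p_{j'}=C$ for $j\in S$. The associated *forward Transit DR Inequality* is
$$\Psi(p):=\sum_eu_e\bigl(p_{\mathrm{head}(e)}-p_{\mathrm{tail}(e)}-\tau_e\bigr)^+\ge x(S).\tag{11}$$
For fixed $p$ it is linear in $(x,y,z)$. The *backward* inequalities are defined in the same way after reversing all arcs.

**Proposition 1.** *The Transit DR Inequalities are walk-valid DR Inequalities.*

**Proof.** By symmetry, it suffices to consider (11). Put $\Delta_j=(p_{j''}-p_{j'})^+$, which is zero for $j\in S$. Set
$$\mu^{ij}=(p_{j'}-p_{i''})^++\Delta_j\quad(j\in I),\qquad\mu^{i0}=0.$$
Give each $j\in S$ the pair $(C,x^j)$. Give each other client the pair $(v^j,v^jx^j/W^j)$, where $v^j=\min(\Delta_j,W^j)$. These pairs satisfy (5).

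For $j\notin S$, the slow and fast arcs together contribute $\Delta_jz^j-v^jx^j/W^j$ to $\Psi(p)$. By (1), inequality (11) is therefore (6).

A walk meeting $S$ has $\mu$-length at least $C$, by telescoping the potential. A walk $R$ avoiding $S$ has $\mu$-length at least $v(R)$, since $\mu^{ij}\ge v^j$ for $j\notin S$. □

### 6.3. Separation and Strength of Transit DR Inequalities

**Theorem 6.** *At points satisfying (1)–(2), the Transit DR Inequalities can be separated in strongly polynomial time. If such a point satisfies all of them, then*
$$(x,y)\in Q\bigl(4C+2\max_iW^i\bigr)\subseteq Q(6C).$$

**Proof.** *Separation.* Let $o(S)$ be the minimum of $\Psi$ over all $S$-potentials. This is the dual of a minimum cost flow problem, so $o(S)$ and a minimizer can be computed in strongly polynomial time (Tardos 1985).

Each term of $\Psi$ is a convex function of a difference of two coordinates. Hence
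$$\Psi(p\vee\tilde p)+\Psi(p\wedge\tilde p)\le\Psi(p)+\Psi(\tilde p),$$
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. If $p$ and $\tilde p$ are potentials for $S$ and $\tilde S$, then $p\vee\tilde p$ and $p\wedge\tilde p$ are potentials for their union and intersection. Thus $o(S)-x(S)$ is submodular, and it can be minimized in strongly polynomial time (Iwata, Fleischer, and Fujishige 2001). The backward case is identical.

*Short walks.* Suppose that all the inequalities hold. Scale the data so that $C$ and the $W^j$ are integers.

Make copies $(a,1),\dots,(a,C)$ of each node $a$ of $\mathcal N$. For each arc $e=(a,\bar a)$ and $1\le\theta\le C-\tau_e$, add an arc of capacity $u_e$ from $(a,\theta)$ to $(\bar a,\theta+\tau_e)$. Add arcs of infinite capacity from $(a,\theta)$ to $(a,\theta+1)$. The depot copies are sources, and $(j',C)$ has demand $x^j$.

The sink side of a finite cut has the form $\{(a,\theta):\theta\le p_a\}$, with $p_0=0$. Its entering capacity is $\Psi(p)$, and it contains the demand of $j$ exactly when $p_{j'}=C$. By (11), all demands can be met.

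Decompose such a flow into paths, project them to $\mathcal N$, and divide their weights by $2C$. This gives paths, possibly with repeated nodes, from the depot to each $j'$ with total weight $x^j/(2C)$. Each has transit time at most $C$. Together they use at most $u_e(C-\tau_e)/(2C)$ of each arc $e$. The backward inequalities give paths from each $j''$ to the depot with the same properties.

Join the two families through the slow arc of $j$, and call the resulting walks the *spare walks* of $j$. All spare walks together use at most $u_e$ of each arc with $\tau_e=0$. On the slow arc $e$ of client $j$ they use at most
$$u_e\Bigl(1-\frac{W^j}C\Bigr)+\frac{x^j}{2C}=u_e\Bigl(1-\frac{W^j}{2C}\Bigr)\le u_e.$$

*Splicing.* Subtract the spare walks from $u$ and decompose the remaining circulation into cycles. Discard cycles of transit time zero. Replace each remaining cycle that avoids the depot by $2C$ consecutive laps, dividing its weight by $2C$. Its transit time is then a multiple of $2C$.

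On each cycle, lay the slow traversals end to end as intervals of lengths $W^j$, starting at the depot if the cycle contains it. Mark those that contain a point of $\theta+2C\mathbb Z$, where $\theta$ is uniform in $[0,2C)$. Every cycle avoiding the depot gets a mark, and every stretch without a marked traversal has transit time at most $2C$.

A slow traversal of $j$ is marked with probability $W^j/(2C)$. Averaged over $\theta$, the marks at $j$ therefore have weight at most $x^j/(2C)$. Match them with spare walks of $j$, splitting weights as needed. For each matched pair, exchange the continuations after the marked traversal and after the joining slow arc of the spare walk. Arc use is unchanged.

Every resulting walk is an unused spare walk or consists of at most the following parts, in order:

- a path from the depot, of transit time at most $C$, followed by one slow arc;
- an unmarked stretch, of transit time at most $2C$;
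- one slow arc, followed by a path to the depot of transit time at most $C$.

Deliver $W^j$ at every slow traversal of $j$. Client $j$ then receives exactly $x^j$. The load of each walk equals its transit time, which is at most $4C+2\max_iW^i$. □

## 7. Final Remarks

For columns with revisits, and for routes on acyclic networks, Theorems 1 and 2 give the exact worst-case loss of the capacitated subtour constraints. For fixed $h$, the two subfamilies of ABW leave this loss unchanged. The Transit DR Inequalities reduce the capacity factor needed for full delivery from unbounded to at most six.

Two quantitative questions remain open. For columns that serve each client once, at the original capacity, the guaranteed fraction under the assumptions of Theorem 4 lies between $1/2$ and $\rho_*$. We have not determined it. We also do not claim that the constant in Theorem 6 is optimal.

We report no computational results. Theorem 5 replaces an integer program by a minimum cut without changing the family of cuts. Whether the Transit DR Inequalities are useful on the benchmark instances remains to be tested.

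## References

Archetti C, Ljubić I (2022) Comparison of formulations for the inventory routing problem. *Eur. J. Oper. Res.* 303(3):997–1008.

Avella P, Boccia M, Wolsey LA (2015) Single-item reformulations for a vendor managed inventory routing problem: Computational experience with benchmark instances. *Networks* 65(2):129–138.

Avella P, Boccia M, Wolsey LA (2018) Single-period cutting planes for inventory routing problems. *Transportation Sci.* 52(3):497–508.

Blauth J, Traub V, Vygen J (2023) Improving the approximation ratio for capacitated vehicle routing. *Math. Programming* 197:451–497.

Chen F, Lovász L, Pak I (1999) Lifting Markov chains to speed up mixing. *Proc. 31st ACM Sympos. Theory Comput.*, 275–281.

Christofides N, Mingozzi A, Toth P (1981) Exact algorithms for the vehicle routing problem, based on spanning tree and shortest path relaxations. *Math. Programming* 20:255–282.

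Desaulniers G, Rakke JG, Coelho LC (2016) A branch-price-and-cut algorithm for the inventory-routing problem. *Transportation Sci.* 50(3):1060–1076.

Ford LR, Fulkerson DR (1958) Constructing maximal dynamic flows from static flows. *Oper. Res.* 6(3):419–433.

Gouveia L (1995) A result on projection for the vehicle routing problem. *Eur. J. Oper. Res.* 85(3):610–624.

Haimovich M, Rinnooy Kan AHG (1985) Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10(4):527–542.

Hoppe B, Tardos É (2000) The quickest transshipment problem. *Math. Oper. Res.* 25(1):36–62.

Ishikawa H (2003) Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Machine Intelligence* 25(10):1333–1336.

Iwata S, Fleischer L, Fujishige S (2001) A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* 48(4):761–777.

Letchford AN, Eglese RW, Lysgaard J (2002) Multistars, partial multistars and the capacitated vehicle routing problem. *Math. Programming* 94:21–40.

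Letchford AN, Salazar-González J-J (2006) Projection results for vehicle routing. *Math. Programming* 105:251–274.

Letchford AN, Salazar-González J-J (2019) The capacitated vehicle routing problem: Stronger bounds in pseudo-polynomial time. *Eur. J. Oper. Res.* 272:24–31.

Lyons TJ, Zheng W (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158:249–271.

Picard JC, Ratliff HD (1975) Minimum cuts and related problems. *Networks* 5(4):357–370.

Schlesinger D, Flach B (2006) Transforming an arbitrary minsum problem into a binary one. Technical Report TUD-FI06-01, Technische Universität Dresden.

Tardos É (1985) A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5(3):247–255.

Yarkony J, van Hoeve W-J, Karahalios A, Karyamsetty M, Khalilpourazari S, Rousseau L-M, Zhu X (2026) Strengthening compact vehicle routing formulations through arc-flow aggregation and refinement. arXiv:2611.20310.
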